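\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\bb}[1]{{\boldsymbol{#1}}}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\normal}{\mathcal N}
\newcommand{\sT}{{\mathsf T}}
\newcommand{\veps}{\varepsilon}
\newcommand{\toW}{\stackrel{W_2}{\longrightarrow}}
\newcommand{\hbx}{\hat{\bb x}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\bPsi}{\bar{\bb\Psi}}
\newcommand{\bPhi}{\bar{\bb\Phi}}
\newcommand{\bGam}{\bar{\bb\Gamma}}
\newcommand{\bDel}{\bar{\bb\Delta}}
\newcommand{\bSig}{\bar{\bb\Sigma}}
\newcommand{\bOm}{\bar{\bb\Omega}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\title{A Short Proof of State Evolution for Rotationally Invariant\\
Generalized Approximate Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

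\begin{abstract}
We revisit the state evolution theorem of Venkataramanan, K\"ogler and Mondelli for
RI-GAMP, an approximate message passing algorithm for generalized linear models with
rotationally invariant designs. We give a short proof that uses no earlier state
evolution result and no combinatorics of non-crossing partitions. The iterates are shown
to be asymptotically Gaussian without computing their covariance, by means of one lemma on
Haar matrices and one matrix identity. The covariance is then read off from the relation
$\langle \bb s,\bb A\bb x\rangle=\langle\bb A^\sT\bb s,\bb x\rangle$, after continuing the
algorithm with identity denoisers. The argument gives almost sure Wasserstein-2
convergence for Lipschitz denoisers and every aspect ratio, and it allows the limiting
covariances to be singular.
\end{abstract}

\section{Introduction}

In a generalized linear model (GLM), an unknown signal $\bb x^*\in\reals^d$ is measured
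through a design matrix $\bb A\in\reals^{n\times d}$ and a known function
$q:\reals^2\to\reals$ acting entrywise:
\begin{equation}\label{eq:glm}
 \bb y=q(\bb g,\bb\veps),\qquad \bb g=\bb A\bb x^*,
\end{equation}
where $\bb\veps\in\reals^n$ is noise. Approximate message passing (AMP) estimates
$\bb x^*$ by alternating multiplications by $\bb A$ and $\bb A^\sT$ with entrywise
denoising. Suitable debiasing terms make the iterates asymptotically Gaussian, with
parameters given by a recursion known as \emph{state evolution}. For matrices with
independent Gaussian entries, this theory was developed in \cite{Bol14,BM11,Ran11}.

Venkataramanan, K\"ogler and Mondelli \cite{VKM22} introduced RI-GAMP, an AMP algorithm
for designs with Haar singular vectors and a general spectrum. Their main theorem is its
state evolution. They prove it by comparing RI-GAMP with an auxiliary iteration, to which
they apply Theorem 2.6 of Zhong, Wang and Fan \cite{ZWF21}. That result extends a theorem
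of Fan \cite{Fan22}, and this is where the difficulty lies. Fan's proof for rectangular
matrices takes about twenty pages. It conditions on the past iterates and evaluates the
resulting expressions by unfolding the moment-cumulant relations over non-crossing
partitions. Further arguments then remove a non-degeneracy assumption and relax the moment
and smoothness assumptions.

\paragraph{Main contributions.}
We replace this whole chain by a direct proof of Theorem 1 of \cite{VKM22}, restated here
as Theorem \ref{thm:main}. The outside tools are the invariance of Haar measure, Gaussian
integration by parts, and textbook facts on laws of large numbers and weak convergence.
The free cumulants enter only through the power series identity that defines them.

\paragraph{Proof idea.}
We separate two questions: why the iterates are Gaussian, and what their covariance is.
For the first, we show that a Haar matrix gives Gaussian answers to adaptive queries, as
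long as the queries to the matrix are orthogonal to the answers from its inverse. RI-GAMP
meets this condition because of Stein's lemma and a short matrix identity. For the second,
the fact that $\bb A^\sT$ is the adjoint of $\bb A$ gives a linear equation for the
covariance. If the algorithm is continued with identity denoisers, this equation
determines the covariance, and the state evolution formula solves it by telescoping.

\paragraph{This proof vs.\ reduction to orthogonal AMP.}
The closest earlier work is by Liu and Ma \cite{LM24}, who rederive Fan's theorem for
symmetric matrices. They subtract from each denoiser output its linear part, and express
the iterates as trace-free polynomials of the matrix applied to the remainders. We borrow
this decomposition, which they credit to Dudeja, Sen and Lu \cite{DSL24}; see also
Takeuchi \cite{Tak19}. Liu and Ma then quote the state evolution of long-memory
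orthogonal AMP, derive a recursive description of free cumulants from the moment-cumulant
formula, and match their covariance with Fan's in a further calculation. Here these three
steps are replaced by Lemma \ref{lem:haar}, Lemma \ref{lem:center} and Proposition
\ref{prop:cov}. Each is proved in full in under a page, in the rectangular setting that
GLMs require. We have not seen the last two arguments elsewhere.

\paragraph{Other related work.}
Lemma \ref{lem:haar} is a compact form of Bolthausen's conditioning method \cite{Bol14},
which was adapted to Haar matrices in \cite{RSF19,Tak20}. Revealing a Haar matrix along
orthonormal directions by means of independent Gaussian vectors is the idea behind Lu's
Householder Dice \cite{Lu21}. \c{C}akmak and Opper \cite{CO26} combine it with the
generating function of the free Appell polynomials, of which our $\bb L(\lambda)$ in
\eqref{eq:LJ} is a rectangular analogue. Debiasing by free cumulants was first derived
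heuristically in \cite{OCW16}. Gorini et al.\ \cite{GJKP26} give a diagrammatic proof of
Fan's state evolution for symmetric matrices and polynomial denoisers. Zhang et al.\
\cite{ZJVM26} analyze a generalized Vector AMP for rotationally invariant GLMs.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation and definitions.}
Throughout, $n,d\to\infty$ with $n/d=\delta\in(0,\infty)$, and all limits and asymptotic
bounds hold almost surely. Functions of scalars act on vectors row by row, and
$\langle\bb a\rangle$ is the average of the entries of $\bb a$. We write
\[
 \bb a\approx\bb b\quad\text{if}\quad\|\bb a-\bb b\|=o(\sqrt n),
 \qquad\qquad [\bb a,\bb b]=\lim_{n\to\infty}\frac1n\langle\bb a,\bb b\rangle .
\]
We say that $[\bb a,\bb b]$ exists if the limit is a finite deterministic constant.

\paragraph{$W_2$ convergence.}
The notation $(\bb a^1,\dots,\bb a^k)\toW(A_1,\dots,A_k)$ means that the empirical law of
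the rows converges in Wasserstein-2 distance. This is equivalent to weak convergence
together with convergence of second moments. It is also equivalent to convergence of the
averages of all pseudo-Lipschitz functions of order 2, that is, all $\psi$ with
$|\psi(\bb u)-\psi(\bb v)|\le L\|\bb u-\bb v\|(1+\|\bb u\|+\|\bb v\|)$ for some $L$
\cite[Section 7]{FVRS22}. Such limits pass through Lipschitz maps and are unaffected by
$\approx$.

\paragraph{Rotationally invariant generalized linear models.}
In \eqref{eq:glm}, let $\bb A=\bb O^\sT\bb\Lambda\bb Q$, where $\bb\Lambda$ is the
$n\times d$ diagonal matrix of singular values. The matrices $\bb O,\bb Q$ are Haar
orthogonal, independent of each other and of $(\bb\Lambda,\bb x^*,\bb\veps)$. We assume
that $\bb x^*\toW X_*$ and $\bb\veps\toW\veps$, where both limits have finite second
moments. The singular values stay bounded, and their empirical law converges weakly to a
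deterministic limit. Hence the moments $m_{2i}=n^{-1}\operatorname{tr}(\bb A\bb A^\sT)^i$
and the rectangular free cumulants $\kappa_{2i}$ (see Appendix \ref{app:cum}) have limits
$\bar m_{2i}$ and $\bk_{2i}$.

Let $G\sim\normal(0,\bk_2\E\{X_*^2\})$ be independent of $\veps$, and let $Y=q(G,\veps)$.
We assume that $q$ is continuous at $(G,\veps)$ with probability one, and that
$\|\bb y\|^2/n\to\E\{Y^2\}<\infty$. The latter is automatic if $q$ grows at most linearly.
These conditions on $q$ serve only to include $\bb y$ itself in \eqref{eq:mainr} below.

\paragraph{Two tacit conditions.}
The bound on the singular values and the regularity of $q$ are not listed in
\cite{VKM22}, but the proof there relies on both. It uses $\|\bb A\|_{\rm op}\le C$, which
is also required by \cite[Assumption 2.4]{ZWF21}. It also treats a test function composed
with $q$ as a test function, which demands more of $q$ than we do. Neither condition can
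simply be deleted. If $\delta=1$, $\|\bb x^*\|^2=n$, $\bb y=\bb g$, and the singular values
are $\sqrt n,1,\dots,1$, then $\|\bb y\|^2/n=1+(1-1/n)(\bb Q\bb x^*)_1^2$ does not tend to
$\E\{Y^2\}=1$. If $\veps_i=1/n$, and $q(g,\veps)$ equals $1$ for $\veps>0$ and $-1$
otherwise, then every $y_i$ is $1$ while $Y=-1$. In both cases \eqref{eq:mainr} fails, even
for zero denoisers.

\section{Rotationally Invariant Generalized AMP}\label{sec:alg}

This section recalls the definitions of \cite{VKM22}. Unlike that paper, we number the
rows and columns of the $(t+1)\times(t+1)$ matrices below from $0$ to $t$.

\paragraph{Algorithm.}
Starting from $\bb s^1=h_1(\bb y)$, RI-GAMP computes for $t\ge1$
\begin{equation}\label{eq:rigamp}
\begin{aligned}
 \bb x^t&=\bb A^\sT\bb s^t-\sum_{i=1}^{t-1}\beta_{ti}\hbx^i,
 &\qquad\hbx^t&=f_t(\bb x^1,\dots,\bb x^t),\\
 \bb r^t&=\bb A\hbx^t-\sum_{i=1}^{t}\alpha_{ti}\bb s^i,
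 &\bb s^{t+1}&=h_{t+1}(\bb r^1,\dots,\bb r^t,\bb y).
\end{aligned}
\end{equation}
Let $\bb\Psi$ have entries $\Psi_{ij}=\langle\partial_j\hbx^i\rangle$ for
$1\le j\le i\le t$, and let $\bb\Phi$ have entries
$\Phi_{ij}=\langle\partial_j\bb s^i\rangle$ for $0\le j<i\le t$. All other entries are
zero. Here $\partial_j$ differentiates the denoiser in its $j$-th argument when $j\ge1$,
and $\partial_0$ differentiates $h_i(r_1,\dots,r_{i-1},q(g,\veps))$ in $g$. The
coefficients $\alpha_{ti}$ and $\beta_{ti}$ are the $(t,i)$ entries of
\begin{equation}\label{eq:M}
 \bb M^\alpha=\sum_{j\ge0}\kappa_{2j+2}\,\bb\Psi(\bb\Phi\bb\Psi)^j,\qquad
 \bb M^\beta=\delta\sum_{j\ge0}\kappa_{2j+2}\,\bb\Phi(\bb\Psi\bb\Phi)^j .
\end{equation}

\paragraph{State evolution.}
Given $\bSig_{t+1}$, $\bOm_t$ and $\bar\mu_1,\dots,\bar\mu_t$, let
\begin{equation}\label{eq:SErv}
\begin{aligned}
 &(G,R_1,\dots,R_t)\sim\normal(\bb0,\bSig_{t+1})\ \text{ independently of }\veps,
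 &\quad S_{t+1}&=h_{t+1}(R_1,\dots,R_t,Y),\\
 &(X_i-\bar\mu_iX_*)_{i=1}^t\sim\normal(\bb0,\bOm_t)\ \text{ independently of }X_*,
 &\hat X_t&=f_t(X_1,\dots,X_t).
\end{aligned}
\end{equation}
Put $\hat X_0=X_*$ and $S_0=0$, and let $\bGam=(\E\{\hat X_i\hat X_j\})_{i,j=0}^t$ and
$\bDel=(\E\{S_iS_j\})_{i,j=0}^t$. Define $\bPsi,\bPhi,\bar{\bb M}^\alpha,\bar{\bb M}^\beta$
as above, with expectations in place of averages and $\bk$ in place of $\kappa$. The
recursion is $\bar\mu_t=(\bar{\bb M}^\beta)_{t,0}$ and
\begin{align}
 \bSig_{t+1}&=\sum_{a,b\ge0}(\bPsi\bPhi)^a
 \Big(\bk_{2(a+b+1)}\bGam+\bk_{2(a+b+2)}\bPsi\bDel\bPsi^\sT\Big)
 \big((\bPsi\bPhi)^\sT\big)^b,\label{eq:Sigma}\\
 \begin{pmatrix}0&\bb0\\ \bb0&\bOm_t\end{pmatrix}
 &=\delta\sum_{a,b\ge0}(\bPhi\bPsi)^a
 \Big(\bk_{2(a+b+1)}\bDel+\bk_{2(a+b+2)}\bPhi\bGam\bPhi^\sT\Big)
 \big((\bPhi\bPsi)^\sT\big)^b.\label{eq:Omega}
\end{align}
It is evaluated in the order $\bSig_1=\bk_2\E\{X_*^2\}$, $(\bar\mu_1,\bOm_1)$, $\bSig_2$,
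$(\bar\mu_2,\bOm_2)$, and so on. This is possible because column $t$ of $\bPhi$ vanishes,
so that $(\bar\mu_t,\bOm_t)$ does not involve $\hat X_t$. By nilpotency, the sums in
\eqref{eq:M}, \eqref{eq:Sigma} and \eqref{eq:Omega} are finite and equal the truncated sums
written in \cite{VKM22}.

\paragraph{Main result.}
The assumption on the denoisers is that of \cite{VKM22}.
\begin{itemize}
\item[\textbf{(A1)}] For each $t$, the maps $f_t(x_1,\dots,x_t)$ and
$h_t(r_1,\dots,r_{t-1},q(g,\veps))$ are Lipschitz. Their partial derivatives in $x_i$,
$r_i$ and $g$ are continuous at almost every point under the laws \eqref{eq:SErv}.
\end{itemize}
Where a partial derivative does not exist, it is given a value by a fixed bounded
measurable rule.

\begin{theorem}[{\cite[Theorem 1]{VKM22}}]\label{thm:main}
For the model of Section \ref{sec:prel} and denoisers satisfying \textbf{(A1)}, the
iterates \eqref{eq:rigamp} satisfy, almost surely for every $t\ge1$,
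\begin{align}
 (\bb x^1,\dots,\bb x^t,\hbx^1,\dots,\hbx^t,\bb x^*)
 &\toW(X_1,\dots,X_t,\hat X_1,\dots,\hat X_t,X_*),\label{eq:mainx}\\
 (\bb r^1,\dots,\bb r^t,\bb s^1,\dots,\bb s^{t+1},\bb y)
 &\toW(R_1,\dots,R_t,S_1,\dots,S_{t+1},Y).\label{eq:mainr}
\end{align}
In other words, the average over the rows of any pseudo-Lipschitz function of order $2$
converges to the corresponding expectation.
\end{theorem}

The proof also shows that \eqref{eq:Sigma} and \eqref{eq:Omega} define nested positive
semidefinite matrices, so that \eqref{eq:SErv} makes sense. Section \ref{sec:sketch} sets
up and outlines the argument, and Appendix \ref{app:proof} carries it out.

\section{Proof Sketch of Theorem \ref{thm:main}}\label{sec:sketch}

We first merge the two halves of \eqref{eq:rigamp}. Regard $\reals^n$ and $\reals^d$ as
orthogonal subspaces of $\reals^{n+d}$, called \emph{blocks}, and set
\[
 \bb W=\begin{pmatrix}\bb0&\bb A\\ \bb A^\sT&\bb0\end{pmatrix}=\bb H^\sT\bb D\bb H,\qquad
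 \bb H=\begin{pmatrix}\bb O&\bb0\\ \bb0&\bb Q\end{pmatrix},\qquad
 \bb D=\begin{pmatrix}\bb0&\bb\Lambda\\ \bb\Lambda^\sT&\bb0\end{pmatrix}.
\]
Let $\bb\xi^k=\bb x^*$ for odd $k$ and $\bb\xi^k=\bb\veps$ for even $k$, and denote the
$W_2$ limit of $\bb\xi^k$ by $\xi_k$. An \emph{interleaved iteration} is a recursion
\begin{equation}\label{eq:iter}
 \bb u^k=F_k(\bb z^{k-1},\bb z^{k-3},\dots;\bb\xi^k),\qquad
 \bb z^k=\bb W\bb u^k-\sum_{i<k}\mathsf b_{ki}\bb u^i,\qquad k\ge1,
\end{equation}
with Lipschitz functions $F_k$ and random scalars $\mathsf b_{ki}$ that vanish when $k-i$
is even. Thus $\bb u^k$ lies in $\reals^d$ for odd $k$ and in $\reals^n$ for even $k$, and
$\bb z^k$ lies in the other block.

RI-GAMP has exactly this form. Take $\bb u^1=\bb x^*$, $\bb z^1=\bb g$ and, for $t,i\ge1$,
\begin{equation}\label{eq:dict}
\begin{gathered}
 \bb u^{2t}=\bb s^t,\qquad \bb z^{2t}=\bb x^t-\bar\mu_t\bb x^*,\qquad
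 \bb u^{2t+1}=\hbx^t,\qquad \bb z^{2t+1}=\bb r^t,\\
 F_{2t}=h_t(z_3,z_5,\dots,z_{2t-1},q(z_1,\xi)),\qquad
 F_{2t+1}=f_t(z_2+\bar\mu_1\xi,\dots,z_{2t}+\bar\mu_t\xi),\\
 \mathsf b_{2t,1}=\bar\mu_t,\qquad \mathsf b_{2t,2i+1}=\beta_{ti},\qquad
 \mathsf b_{2t+1,2i}=\alpha_{ti}.
\end{gathered}
\end{equation}
Treating $\bb x^*$ as the first input comes from the auxiliary AMP of \cite{VKM22}. Here it
is only a relabeling, so there is no second algorithm to compare with.

\paragraph{Idea of the proof.}
Let $\bb P$ be the matrix of expected partial derivatives of the $F_k$, and let
$\bb v^k=\bb u^k-\sum_iP_{ki}\bb z^i$. Solving \eqref{eq:iter} gives
$\bb H\bb z^k\approx\sum_jJ_{kj}(\bb D)\bb H\bb v^j$ for certain polynomials $J_{kj}$. Step
$k$ therefore consists of two queries: $\bb H$ is applied to $\bb v^k$, and then
$\bb H^{-1}$ is applied to $\bb H\bb z^k$. The answers are Gaussian provided that every
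$\bb v^i$ is asymptotically orthogonal to every $\bb z^j$ (Lemma \ref{lem:haar}). For
$i>j$, this orthogonality is Stein's lemma. For $i\le j$, it holds because the debiasing
coefficients make the polynomials trace-free (Lemma \ref{lem:center}). Finally, the
symmetry of $\bb W$ gives the value of $\bb P\bb S-\bb S\bb P^\sT$, where $\bb S$ is the
limiting Gram matrix of the $\bb z^k$. Continuing the iteration with $\bb u^{j+1}=\bb z^j$
lets us solve for $\bb S$ (Proposition \ref{prop:cov}).

{\small
\begin{thebibliography}{ZJVM26}
\bibitem[BG09]{BG09} F.~Benaych-Georges, \emph{Rectangular random matrices, related
convolution}, Probab. Theory Related Fields \textbf{144} (2009).
\bibitem[BM11]{BM11} M.~Bayati and A.~Montanari, \emph{The dynamics of message passing on
dense graphs, with applications to compressed sensing}, IEEE Trans. Inform. Theory
\textbf{57} (2011).
\bibitem[Bol14]{Bol14} E.~Bolthausen, \emph{An iterative construction of solutions of the
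TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys. \textbf{325}
(2014).
\bibitem[CO26]{CO26} B.~\c{C}akmak and M.~Opper, \emph{Inverse of a sum of random
matrices: a dynamical mean-field approach}, arXiv:2609.21140 (2026).
\bibitem[DSL24]{DSL24} R.~Dudeja, S.~Sen and Y.~M. Lu, \emph{Spectral universality in
regularized linear regression with nearly deterministic sensing matrices}, IEEE Trans.
Inform. Theory \textbf{70} (2024).
\bibitem[Fan22]{Fan22} Z.~Fan, \emph{Approximate message passing algorithms for
rotationally invariant matrices}, Ann. Statist. \textbf{50} (2022); arXiv:2008.11892.
\bibitem[FVRS22]{FVRS22} O.~Y. Feng, R.~Venkataramanan, C.~Rush and R.~J. Samworth,
\emph{A unifying tutorial on approximate message passing}, Found. Trends Mach. Learn.
\textbf{15} (2022).
\bibitem[GJKP26]{GJKP26} N.~Gorini, C.~Jones, D.~Kunisky and L.~Pesenti,
\emph{Universality of first-order methods on random and deterministic matrices},
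arXiv:2604.11729 (2026).
\bibitem[LM24]{LM24} S.~Liu and J.~Ma, \emph{Unifying AMP algorithms for
rotationally-invariant models}, arXiv:2412.01574 (2024).
\bibitem[Lu21]{Lu21} Y.~M. Lu, \emph{Householder Dice: a matrix-free algorithm for
simulating dynamics on Gaussian and random orthogonal ensembles}, arXiv:2101.07464 (2021).
\bibitem[OCW16]{OCW16} M.~Opper, B.~\c{C}akmak and O.~Winther, \emph{A theory of solving
TAP equations for Ising models with general invariant random matrices}, J. Phys. A
\textbf{49} (2016).
\bibitem[Ran11]{Ran11} S.~Rangan, \emph{Generalized approximate message passing for
estimation with random linear mixing}, Proc. IEEE ISIT (2011).
\bibitem[RSF19]{RSF19} S.~Rangan, P.~Schniter and A.~K. Fletcher, \emph{Vector approximate
message passing}, IEEE Trans. Inform. Theory \textbf{65} (2019).
\bibitem[Tak19]{Tak19} K.~Takeuchi, \emph{A unified framework of state evolution for
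message-passing algorithms}, Proc. IEEE ISIT (2019).
\bibitem[Tak20]{Tak20} K.~Takeuchi, \emph{Rigorous dynamics of
expectation-propagation-based signal recovery from unitarily invariant measurements}, IEEE
Trans. Inform. Theory \textbf{66} (2020).
\bibitem[VKM22]{VKM22} R.~Venkataramanan, K.~K\"ogler and M.~Mondelli, \emph{Estimation in
rotationally invariant generalized linear models via approximate message passing}, Proc.
ICML (2022); arXiv:2112.04330.
\bibitem[ZJVM26]{ZJVM26} Y.~Zhang, H.~C. Ji, R.~Venkataramanan and M.~Mondelli,
\emph{Optimal estimation in orthogonally invariant generalized linear models: spectral
initialization and approximate message passing}, arXiv:2602.09240 (2026).
\bibitem[ZWF21]{ZWF21} X.~Zhong, T.~Wang and Z.~Fan, \emph{Approximate message passing for
orthogonally invariant ensembles: multivariate non-linearities and spectral
initialization}, arXiv:2110.02318 (2021).
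\end{thebibliography}}

\appendix

\section{Background on Rectangular Free Cumulants}\label{app:cum}

Let $M(z)=\sum_{i\ge1}\bar m_{2i}z^i$. The rectangular free cumulants are the coefficients
of the formal series $R(w)=\sum_{i\ge1}\bk_{2i}w^i$ determined by
\[
 M(z)=R(w),\qquad w=z\,(1+M(z))(1+\delta M(z));
\]
see \cite[Lemma 3.4]{BG09} and \cite[Appendix A]{VKM22}. The same relation defines
$\kappa_{2i}$ as a polynomial in $m_2,\dots,m_{2i}$. It gives
$z=w/\big((1+R(w))(1+\delta R(w))\big)$. Substituting this in $M(z)=R(w)$, setting $w=p^2$
and dividing by $p$, we obtain
\begin{equation}\label{eq:cum}
 \sum_{i\ge1}\frac{\bar m_{2i}\,p^{2i-1}}{(1+p\rho(p))^i\,(1+\delta p\rho(p))^i}=\rho(p),
 \qquad\text{where}\quad\rho(p)=\sum_{i\ge1}\bk_{2i}\,p^{2i-1}.
\end{equation}
This is an identity of formal power series, so any nilpotent matrix may be substituted
for $p$.

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

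\subsection{The Debiasing Coefficients}

Let $\bb P$ be a strictly lower triangular matrix indexed by $1,\dots,k$, with $P_{ji}=0$
whenever $j-i$ is even. Let $\bb E=\operatorname{diag}(\delta,1,\delta,1,\dots)$, so that
the block of $\bb u^j$ has dimension $n/E_{jj}$. Define
\begin{equation}\label{eq:LJ}
 \bb B=\rho(\bb P)\bb E,\qquad
 \bb L(\lambda)=\big(\bb I-\bb P(\lambda\bb I-\bb B)\big)^{-1},\qquad
 \bb J(\lambda)=(\lambda\bb I-\bb B)\bb L(\lambda).
\end{equation}
These matrices are lower triangular, and their first $j$ rows depend only on the first $j$
rows of $\bb P$. By nilpotency, $\bb L$ and $\bb J$ are polynomials in the scalar
$\lambda$.

For a polynomial $\pi$, let $\tau_j(\pi)$ be the limiting average of the diagonal entries
of $\pi(\bb D)$ over the block of $\bb u^j$. Odd powers of $\bb D$ have zero diagonal, and
for $i\ge1$ both diagonal blocks of $\bb D^{2i}$ have trace $nm_{2i}$. Hence
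\begin{equation}\label{eq:tau}
 \tau_j(1)=1,\qquad\tau_j(\lambda^{2i-1})=0,\qquad
 \tau_j(\lambda^{2i})=E_{jj}\,\bar m_{2i}\qquad(i\ge1).
\end{equation}

\begin{lemma}[Trace-free polynomials]\label{lem:center}
For all $l,j\le k$, we have $\tau_j(J_{lj})=0$.
\end{lemma}

\begin{proof}
Let $\tau$ act on a matrix of polynomials by applying $\tau_j$ to column $j$. It commutes
with left multiplication by constant matrices. Put
\[
 \bb K=\bb P\rho(\bb P),\qquad \bb T=\bb I+\bb P\bb B=\bb I+\bb K\bb E,\qquad
 \bb N=(\bb I+\bb K)(\bb I+\delta\bb K).
\]
Since $\bb P$ only connects indices of opposite parity, we have
$\bb E\bb P+\bb P\bb E=(1+\delta)\bb P$ and $\bb E\bb P\bb E=\delta\bb P$. For the same
reason $\bb K$, a polynomial in $\bb P^2$, commutes with $\bb E$. Therefore
\[
 \bb T\bb P\bb T=\bb P+(1+\delta)\bb K\bb P+\delta\bb K^2\bb P=\bb P\bb N,
 \qquad\text{that is,}\qquad \bb T^{-1}\bb P\bb T^{-1}=\bb P\bb N^{-1}.
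\]
It follows that the coefficient of $\lambda^{2i-1}$ in
$\bb L=(\bb T-\lambda\bb P)^{-1}=\sum_{a\ge0}\lambda^a(\bb T^{-1}\bb P)^a\bb T^{-1}$ is
$\bb P^{2i-1}\bb N^{-i}$. By \eqref{eq:tau} and \eqref{eq:cum},
\[
 \tau(\lambda\bb L)=\sum_{i\ge1}\bar m_{2i}\bb P^{2i-1}\bb N^{-i}\bb E
 =\rho(\bb P)\bb E=\bb B .
\]
Applying $\tau$ to $\bb T\bb L=\bb I+\lambda\bb P\bb L$ now gives
$\bb T\tau(\bb L)=\bb I+\bb P\bb B=\bb T$. So $\tau(\bb L)=\bb I$, and
$\tau(\bb J)=\tau(\lambda\bb L)-\bb B\tau(\bb L)=\bb0$.
\end{proof}

\subsection{State Evolution for Interleaved Iterations}

Consider finitely many random vectors, each lying in a fixed block. We call them
\emph{asymptotically Gaussian} if each is $\approx$ a linear combination, with constant
coefficients, of vectors from one finite family $\bb\gamma^1,\bb\gamma^2,\dots$ with the
following properties. Each $\bb\gamma^j$ is standard Gaussian in a block, and the
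$\bb\gamma^j$ are independent of each other and of $(\bb\Lambda,\bb x^*,\bb\veps)$. The
probability space may be enlarged to carry them. Three routine facts about Gaussian
vectors are collected in Lemma \ref{lem:aux}.

The Haar law of $\bb H$ is used only in the next lemma, which is proved in Section
\ref{sec:haar}.

\begin{lemma}[Adaptive queries]\label{lem:haar}
Fix signs $\sigma_1,\dots,\sigma_m\in\{\pm1\}$. Let the queries $\bb p^1,\dots,\bb p^m$ be
random vectors, each in a fixed block, with answers $\bb o^j=\bb H^{\sigma_j}\bb p^j$.
Suppose that for each $j$:
\begin{itemize}
\item[(i)] $\bb p^j\approx\mathcal T_j(\bb o^1,\dots,\bb o^{j-1})$, where the map
$\mathcal T_j$ is determined by $(\bb\Lambda,\bb x^*,\bb\veps)$ and has Lipschitz constant
$O(1)$;
\item[(ii)] $[\bb p^i,\bb p^j]$ exists for all $i\le j$ with $\sigma_i=\sigma_j$;
\item[(iii)] $[\bb o^i,\bb p^j]=0$ for all $i<j$ with $\sigma_i\ne\sigma_j$.
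\end{itemize}
Then $\bb o^1,\dots,\bb o^m$ are asymptotically Gaussian.
\end{lemma}

Now consider an iteration \eqref{eq:iter}, and suppose that $\bb z^1,\dots,\bb z^{j-1}$ are
asymptotically Gaussian. By Lemma \ref{lem:aux}(b), the arguments of $F_j$ converge in
$W_2$ to $(Z_{j-1},Z_{j-3},\dots;\xi_j)$, where the $Z_i$ are centered, jointly Gaussian
and independent of $\xi_j$. Evaluating $F_j$ and its derivatives at this limit, define
\[
 U_j=F_j(Z_{j-1},Z_{j-3},\dots;\xi_j),\qquad P_{ji}=\E\{\partial_{z_i}F_j\},\qquad
 \bb v^j=\bb u^j-\sum_{i<j}P_{ji}\bb z^i,
\]
with $P_{ji}=0$ if $z_i$ is not an argument of $F_j$. Let $C_{ij}=\E\{U_iU_j\}$ if $i-j$ is
even, and $C_{ij}=0$ otherwise. Then $\bb C$ is symmetric and
$C_{ij}=E_{jj}[\bb u^i,\bb u^j]$.

We say that the iteration is \emph{debiased up to step $k$} if the following hold for each
$j\le k$: the vectors $\bb z^1,\dots,\bb z^{j-1}$ are asymptotically Gaussian; the
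derivatives $\partial_{z_i}F_j$ are continuous at the above limit with probability one; and
$\mathsf b_{ji}\to B_{ji}$ for all $i<j$, with $\bb B$ as in \eqref{eq:LJ}.

\begin{proposition}[Gaussianity]\label{prop:gauss}
If the iteration is debiased up to step $k$, then $\bb z^1,\dots,\bb z^k$ are
asymptotically Gaussian, and $[\bb v^i,\bb z^j]=0$ for all $i,j\le k$.
\end{proposition}

\begin{proof}
We show by induction on $k$ that the queries
$\bb v^1,\bb H\bb z^1,\dots,\bb v^k,\bb H\bb z^k$, with signs $+,-,\dots,+,-$, satisfy
(i)--(iii). Their answers are $\bb H\bb v^1,\bb z^1,\dots,\bb H\bb v^k,\bb z^k$. So the first
claim follows from Lemma \ref{lem:haar}, and the second is condition (iii). The case $k=0$
is empty.

\emph{The query $\bb v^k$.} This vector is a row-wise Lipschitz function of
$(\bb z^{k-1},\bb z^{k-3},\dots;\bb\xi^k)$, which gives (i). The same is true of every
earlier $\bb v^j$ in its block, so $W_2$ convergence gives (ii). For $j<k$, the vector
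$\bb z^j$ either lies in the other block, or $[\bb v^k,\bb z^j]$ is a multiple of
\[
 \E\{U_kZ_j\}-\sum_iP_{ki}\,\E\{Z_iZ_j\},
\]
which is zero by Lemma \ref{lem:aux}(c). This gives (iii). By Lemma \ref{lem:haar}, applied
to the first $2k-1$ queries, $\bb H\bb v^1,\dots,\bb H\bb v^k$ are asymptotically Gaussian.

\emph{The query $\bb H\bb z^k$.} Write $\bb u=(\bb u^1,\dots,\bb u^k)$, and likewise
$\bb v$ and $\bb z$. Let $k\times k$ matrices act on the index, and let $\bb W$ act on each
vector. These two actions commute. Since $\|\bb u^j\|=O(\sqrt n)$ and
$\mathsf b_{ji}\to B_{ji}$, we have
\[
 \bb z\approx(\bb W-\bb B)\bb u,\qquad
 \bb v=\bb u-\bb P\bb z\approx\big(\bb I-\bb P(\bb W-\bb B)\big)\bb u .
\]
As $\|\bb W\|_{\rm op}=O(1)$, it follows that $\bb u\approx\bb L(\bb W)\bb v$ and
$\bb z\approx\bb J(\bb W)\bb v$. Equivalently,
\[
 \bb H\bb z^l\approx\sum_{j\le l}J_{lj}(\bb D)\,\bb H\bb v^j\qquad(l\le k).
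\]
This gives (i), and together with Lemma \ref{lem:aux}(a) it gives (ii). Finally, Lemmas
\ref{lem:aux}(a) and \ref{lem:center} show that, for $i\le k$,
\[
 [\bb H\bb v^i,\bb H\bb z^k]=\sum_{j\le k}\tau_j(J_{kj})\,[\bb H\bb v^i,\bb H\bb v^j]=0,
\]
which is (iii).
\end{proof}

\begin{proposition}[Covariance]\label{prop:cov}
If the iteration is debiased up to step $k$, then $[\bb z^i,\bb z^j]=S^\circ_{ij}$ for all
$i,j\le k$, where
\begin{equation}\label{eq:cov}
 \bb S^\circ=\sum_{a,b\ge0,\ a+b\text{ even}}\bk_{a+b+2}\,\bb P^a\bb C(\bb P^\sT)^b .
\end{equation}
\end{proposition}

\begin{proof}
Discard any steps after the $k$-th, and continue the iteration indefinitely with
\[
 \bb u^{j+1}=\bb z^j,\qquad \mathsf b_{j+1,i}=B_{j+1,i}\qquad(j\ge k).
\]
For $j\ge k$, row $j+1$ of $\bb P$ then has a single nonzero entry, $P_{j+1,j}=1$. By
Proposition \ref{prop:gauss} and induction, the new iteration is debiased up to every step.
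Our matrices are now infinite. Since $\bb P$ is strictly lower triangular, each entry of
each product below is a finite sum, and the leading $k\times k$ block of $\bb S^\circ$ is
unchanged.

Let $S_{ij}=[\bb z^i,\bb z^j]$. Since $[\bb v^i,\bb z^j]=0$ for all $i,j$, we have
$[\bb u^i,\bb z^j]=(\bb P\bb S)_{ij}$. Hence, by \eqref{eq:iter},
\[
 [\bb u^i,\bb W\bb u^j]=[\bb u^i,\bb z^j]+\sum_l\rho(\bb P)_{jl}E_{ll}\,[\bb u^i,\bb u^l]
 =\big(\bb P\bb S+\bb C\rho(\bb P)^\sT\big)_{ij}.
\]
The left side is symmetric in $i$ and $j$, because $\bb W$ is symmetric. Therefore
\[
 \bb P\bb S-\bb S\bb P^\sT=\rho(\bb P)\bb C-\bb C\rho(\bb P)^\sT .
\]
The matrix $\bb S^\circ$ solves the same equation: in
$\bb P\bb S^\circ-\bb S^\circ\bb P^\sT$, the terms with $a+b=2i-2$ telescope to
$\bk_{2i}\big(\bb P^{2i-1}\bb C-\bb C(\bb P^\sT)^{2i-1}\big)$. So $\bb X=\bb S-\bb S^\circ$
satisfies $\bb P\bb X=\bb X\bb P^\sT$. For $j\ge k$, entry $(j+1,l)$ of this equation reads
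\[
 X_{jl}=\sum_{i<l}X_{j+1,i}\,P_{li}.
\]
By induction on $l$, starting from the empty sum at $l=1$, we get $X_{jl}=0$ for all
$j\ge k$ and all $l$. In particular, $[\bb z^k,\bb z^l]=S^\circ_{kl}$ for $l\le k$. Applying
this to each smaller value of $k$ gives the remaining entries.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Write RI-GAMP in the form \eqref{eq:dict}. We prove by induction on $k$ that it is debiased
up to step $k$, that $(Z_1,Z_3,\dots,Z_{2t+1})$ has covariance $\bSig_{t+1}$ whenever
$2t+1\le k$, and that $(Z_2,Z_4,\dots,Z_{2t})$ has covariance $\bOm_t$ whenever $2t\le k$.
The case $k=0$ is empty.

Assume the claim for $k-1$. By Proposition \ref{prop:gauss}, the vectors
$\bb z^1,\dots,\bb z^{k-1}$ are asymptotically Gaussian. Hence the arguments of the
denoisers in $F_1,\dots,F_k$ converge to the laws \eqref{eq:SErv}. By \textbf{(A1)}, the
partial derivatives of these denoisers are bounded and almost surely continuous at the
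limit. Their averages thus converge to the corresponding entries of $\bPsi$ and $\bPhi$.

Let $t=\lfloor k/2\rfloor$, and list the odd indices in $1,\dots,k$ before the even ones.
Then
\[
 \bb P=\begin{pmatrix}\bb0&\bPsi\\ \bPhi&\bb0\end{pmatrix},\quad
 \bb C=\begin{pmatrix}\bGam&\bb0\\ \bb0&\bDel\end{pmatrix},\quad
 \bb E=\begin{pmatrix}\delta\bb I&\bb0\\ \bb0&\bb I\end{pmatrix},
 \quad\text{and so}\quad
 \bb B=\begin{pmatrix}\bb0&\bar{\bb M}^\alpha\\ \bar{\bb M}^\beta&\bb0\end{pmatrix}.
\]
Here we omit the zero rows and columns belonging to $S_0$. When $k=2t$, we also omit those
belonging to $\hat X_t$, which do not enter $\bar{\bb M}^\beta$ or $\bOm_t$. Comparing with
\eqref{eq:M} and \eqref{eq:dict}, and using $\kappa_{2i}\to\bk_{2i}$, we get
$\mathsf b_{ki}\to B_{ki}$. This includes $\mathsf b_{2t,1}=\bar\mu_t=B_{2t,1}$. So the
iteration is debiased up to step $k$, and both propositions apply.

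Split \eqref{eq:cov} into the terms with $a,b$ both even and those with $a,b$ both odd. For
$k=2t+1$, the odd-indexed block of $\bb S^\circ$ is then $\bSig_{t+1}$, as given by
\eqref{eq:Sigma}. For $k=2t$, the even-indexed block is $\bOm_t/\delta$, as given by
\eqref{eq:Omega}. Moreover, $\E\{Z_iZ_j\}$ equals $[\bb z^i,\bb z^j]$ for odd $i,j$, and
$\delta[\bb z^i,\bb z^j]$ for even $i,j$. This completes the induction.

By Lemma \ref{lem:aux}(b), the tuples $(\bb x^1,\dots,\bb x^t,\bb x^*)$ and
$(\bb g,\bb r^1,\dots,\bb r^t,\bb\veps)$ now converge in $W_2$ to the laws \eqref{eq:SErv}.
The vectors $\hbx^i$ and $\bb s^i$ are Lipschitz functions of these tuples, so they can be
appended. Appending $\bb y=q(\bb g,\bb\veps)$ preserves weak convergence, by the continuous
mapping theorem, and the second moment of $\bb y$ converges by assumption. This proves
\eqref{eq:mainx} and \eqref{eq:mainr}. \qed

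\subsection{Proof of Lemma \ref{lem:haar}}\label{sec:haar}

\paragraph{Reduction to orthonormal queries.}
If $\sigma_i\ne\sigma_j$, then
$\langle\bb o^i,\bb p^j\rangle=\langle\bb p^i,\bb o^j\rangle$, so (iii) also holds for
$i>j$. For each sign and each block, apply Gram--Schmidt to the queries in order, using the
limiting form $[\cdot,\cdot]$. By (ii), the coefficients are constants. Discard any
residual $\bb p$ with $[\bb p,\bb p]=0$, since both it and its answer are $\approx\bb0$.
Each old answer is then $\approx$ a constant linear combination of new answers with no
larger index. Hence the new queries again satisfy (i)--(iii), and it suffices to treat
them. Writing $\nu_j\in\{n,d\}$ for the dimension of the block of $\bb p^j$, we may
therefore assume that
\[
 \|\bb p^j\|^2/\nu_j\to1,\qquad
 [\bb p^i,\bb p^j]=0\quad\text{for $i\ne j$ with $\sigma_i=\sigma_j$}.
\]

\paragraph{Revealing $\bb H$.}
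Take $n,d>m$ and let $\mathcal F_0=\sigma(\bb\Lambda,\bb x^*,\bb\veps)$. We construct
increasing $\sigma$-fields $\mathcal F_j$, and $\mathcal F_j$-measurable vectors
$\bb a^j$, $\bb b^j=\bb H\bb a^j$ and $\bb\gamma^j$ in the block of $\bb p^j$, such that:
\begin{enumerate}
\item The $\bb a^j$ are orthonormal. We have
$(\bb p^j,\bb o^j)\approx\sqrt{\nu_j}\,(\bb a^j,\bb b^j)$ if $\sigma_j=1$, and
$(\bb p^j,\bb o^j)\approx\sqrt{\nu_j}\,(\bb b^j,\bb a^j)$ if $\sigma_j=-1$.
\item Given $\mathcal F_j$, the matrix $\bb H$ is uniform among the block-diagonal
orthogonal matrices that send $\bb a^i$ to $\bb b^i$ for all $i\le j$.
\item The vector $\bb\gamma^j$ is standard Gaussian in its block and independent of
$\mathcal F_{j-1}$, and $\bb o^j\approx\bb\gamma^j$.
\end{enumerate}
Property 3 proves the lemma. Suppose that $j-1$ steps are done, and that $\sigma_j=1$. For
$\sigma_j=-1$, exchange $\bb a$ with $\bb b$ and $\bb H$ with $\bb H^{-1}$ in what follows.

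By (i), $\bb p^j\approx\mathcal T_j(\bb\gamma^1,\dots,\bb\gamma^{j-1})$, and the latter
vector is $\mathcal F_{j-1}$-measurable. Project it onto the part of the block orthogonal to
$\bb a^1,\dots,\bb a^{j-1}$, and normalize to get $\bb a^j$. If the projection is zero, take
any $\mathcal F_{j-1}$-measurable unit vector in that subspace. For $i<j$, the vector
$\sqrt{\nu_i}\,\bb a^i$ is $\approx$ a query of sign $+$ or an answer of sign $-$, so
$\langle\bb a^i,\bb p^j\rangle=o(\sqrt n)$. Hence $\bb p^j\approx\sqrt{\nu_j}\,\bb a^j$, and
applying $\bb H$ gives property 1.

Condition on $\mathcal F_{j-1}$. The law of $\bb H$ is invariant under left multiplication
by the block-diagonal orthogonal matrices that fix $\bb b^1,\dots,\bb b^{j-1}$. So
$\bb b^j=\bb H\bb a^j$ is uniform on the unit sphere of $V$, the part of the block
orthogonal to those vectors. The law of $\bb H$ is also invariant under right
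multiplication by the block-diagonal orthogonal matrices that fix
$\bb a^1,\dots,\bb a^j$. This operation does not change $\bb b^j$, so the invariance
persists after conditioning on $\bb b^j$. Thus property 2 holds for the $\sigma$-field
$\mathcal F_j$ generated by $\mathcal F_{j-1}$, $\bb b^j$ and a new independent standard
Gaussian vector $\bb\eta$ in the block.

Let $\bb\Pi$ be the orthogonal projection onto $V$, and set
\[
 \bb\gamma^j=\|\bb\Pi\bb\eta\|\,\bb b^j+(\bb\eta-\bb\Pi\bb\eta).
\]
Given $\mathcal F_{j-1}$, this replaces the direction of $\bb\Pi\bb\eta$ by an independent
uniform direction in $V$, so $\bb\gamma^j$ is standard Gaussian. The vector
$\bb\eta-\bb\Pi\bb\eta$ is conditionally standard Gaussian in a space of dimension less than
$j$. By the Borel--Cantelli lemma, it is $\approx\bb0$ and $\|\bb\Pi\bb\eta\|^2/\nu_j\to1$.
Hence $\bb\gamma^j\approx\sqrt{\nu_j}\,\bb b^j\approx\bb o^j$, which is property 3. \qed

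\section{An Auxiliary Lemma}

\begin{lemma}\label{lem:aux}
Let $\bb o^1,\dots,\bb o^m$ be asymptotically Gaussian.
\begin{itemize}
\item[(a)] All the limits $[\bb o^i,\bb o^l]$ exist. If $\bb o^l$ lies in the block of
$\bb u^j$ and $\pi$ is a polynomial, then
$[\bb o^i,\pi(\bb D)\bb o^l]=\tau_j(\pi)\,[\bb o^i,\bb o^l]$.
\item[(b)] Those $\bb o^i$ that lie in $\reals^d$, together with $\bb x^*$, converge in
$W_2$ to $(\bb Z,X_*)$, where $\bb Z$ is a centered Gaussian vector independent of $X_*$.
The same holds in $\reals^n$ with $\bb\veps$ in place of $\bb x^*$.
\item[(c)] (Stein's lemma.) Let $\bb Z$ be a centered Gaussian vector, possibly degenerate,
independent of a square-integrable $\xi$. Let $F$ be Lipschitz, with each
$\partial_{z_i}F$ continuous at $(\bb Z,\xi)$ with probability one. Then
$\E\{Z_jF(\bb Z,\xi)\}=\sum_i\E\{\partial_{z_i}F(\bb Z,\xi)\}\,\E\{Z_iZ_j\}$.
\end{itemize}
\end{lemma}

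\begin{proof}
In (a) and (b), we may take each $\bb o^i$ to be exactly a linear combination of the
$\bb\gamma$'s in its block.

(a) Let $\bb\gamma$ be standard Gaussian in dimension $O(n)$, and let $\bb M$ be an
independent symmetric matrix. Diagonalizing $\bb M$ shows that
$\E\{(\bb\gamma^\sT\bb M\bb\gamma-\operatorname{tr}\bb M)^4\mid\bb M\}
=O(n^2)\|\bb M\|_{\rm op}^4$. By Borel--Cantelli,
$\bb\gamma^\sT\bb M\bb\gamma-\operatorname{tr}\bb M=o(n)$ whenever
$\|\bb M\|_{\rm op}=O(1)$. Apply this to the concatenation of the $\bb\gamma^a$. It gives
$[\bb\gamma^a,\pi(\bb D)\bb\gamma^b]=0$ for $a\ne b$, and
$[\bb\gamma^a,\pi(\bb D)\bb\gamma^a]=\tau_j(\pi)/E_{jj}$ for $\bb\gamma^a$ in the block of
$\bb u^j$. The claim follows by bilinearity.

(b) The rows formed by these $\bb o^i$ are i.i.d.\ copies of a centered Gaussian vector
$\bb Z$, independent of $\bb x^*$. Let $\psi$ be bounded and Lipschitz. By Hoeffding's
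inequality given $\bb x^*$ and Borel--Cantelli, the average of $\psi$ over the rows differs
by $o(1)$ from $d^{-1}\sum_i\E_{\bb Z}\{\psi(\bb Z,x_i^*)\}$. The latter tends to
$\E\{\psi(\bb Z,X_*)\}$. A countable family of such $\psi$ determines weak convergence. The
second moments converge by (a) and the assumption on $\bb x^*$. The proof for $\reals^n$ is
identical.

(c) Let $\bb Z'$ be an independent standard Gaussian vector. For $\theta>0$, the vector
$\bb Z+\theta\bb Z'$ has a density, and the identity holds for it by integration by parts,
conditionally on $\xi$. Let $\theta\to0$. Both sides converge by dominated convergence,
since $F$ is Lipschitz and its derivatives are bounded and almost surely continuous at
$(\bb Z,\xi)$.
\end{proof}

\end{document}
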